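# The Logarithmic Cost of Trust Region Steps: Lower Bounds for Black-Box Path Following

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $T$ straight segments suffice to traverse a fixed narrow $\ell_2$-neighborhood of the central path of a linear program in $n$ variables. Dadush, Ma, Natura and Végh showed that the trust region interior point method then takes $O(T)$ iterations, each with $O(\log n)$ linear system solves and an eigenvalue computation. We study how far this cost can be reduced by *black-box* algorithms, which see the constraint matrix only through exact weighted or layered least squares solves with arbitrary weight matrices.

Our first main result is that the logarithmic factor is necessary. For $T\le n/20$, there are programs with $O(T)$ segments on which every randomized black-box algorithm needs $\Omega(T\log(n/T))$ solves to output a trajectory, even one in a wide neighborhood. This is tight for $T\le n^{1-c}$, for every fixed $c>0$. A single trust region problem needs $\Omega(\log n)$ solves in the worst case, even when the eigenvalues are known to any prescribed accuracy.

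Our second main result is that deterministic black-box algorithms need $\Omega(n)$ solves to optimize programs with two wide-neighborhood segments and $O(\log n)$ narrow ones. With randomization, $O(\log^2 n)$ expected solves suffice for these programs.

The hard instances have a very large numerical range. The results therefore concern solve counts that are independent of the numerical data, and they are not running time lower bounds.

## 1 Introduction

We consider linear programs in primal-dual form,

$$\min\{\langle c,x\rangle:\mathbf Ax=b,\ x\ge \mathbf 0\},\qquad \max\{\langle b,y\rangle:\mathbf A^\top y+s=c,\ s\ge\mathbf 0\},\tag{LP}$$

together with a strictly feasible starting point $z^0=(x^0,s^0)$. Let $W=\ker(\mathbf A)\subseteq\mathbb R^n$. The feasible pairs $z=(x,s)$ are the nonnegative points of $(x^0+W)\times(s^0+W^\perp)$, so $W$ and $z^0$ describe the instance.

**Neighborhoods and straight line complexity.** Write $xs$ for the coordinatewise product, and call $\overline\mu(z)=\langle x,s\rangle/n$ the *gap* of $z$. A feasible pair is *central* if $xs=\overline\mu(z)\mathbf 1$. Path following interior point methods (IPMs) move along polygonal curves in one of the following sets of feasible pairs:

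$$\mathcal N^2(\beta)=\{z:\|xs/\overline\mu(z)-\mathbf 1\|\le\beta\},\qquad \mathcal N^{-\infty}(\theta)=\{z:xs\ge(1-\theta)\overline\mu(z)\mathbf 1\}.$$

The *straight line complexity* $\mathrm{SLC}(\mathcal N,\mu_1,\mu_0)$ is the least number of segments of a polygonal curve in the closure $\overline{\mathcal N}$ along which the gap decreases from $\mu_0$ to $\mu_1$. It bounds the iteration count from below [2], and it can be matched up to a polynomial factor [3].

**Trust region steps.** Dadush, Ma, Natura and Végh [7] matched the $\ell_2$ straight line complexity up to a constant, using the method TR2-IPM of Lan, Monteiro and Tsuchiya [13]. Besides Newton steps, an iteration of this method solves up to two problems of the form

$$\mathrm{OPT}=\min\{\|y_J\|:\ y\in d+W,\ \|y_I\|\le1\}.\tag{TR}$$

Here $(I,J)$ partitions $[n]$, and $W$ stands for a rescaling of $\ker(\mathbf A)$ or of its orthogonal complement. A point $y\in d+W$ is *$\delta$-optimal* if $\|y_I\|\le1+\delta$ and $\|y_J\|\le\mathrm{OPT}$. The IPM uses $\delta=1/64$.

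If $W=\ker(\mathbf B)$ with $\mathbf B$ of full row rank, the *critical points* of (TR) are the finite positive generalized eigenvalues of $(\mathbf B_I\mathbf B_I^\top,\mathbf B_J\mathbf B_J^\top)$.

**Theorem 1.1** ([7, Theorems 1.4 and 1.9])**.** *Let $0<\beta\le2^{-8}$. From a point of $\mathcal N^2(\beta)$ with gap $\mu_0$, TR2-IPM follows a polygonal curve in $\overline{\mathcal N}^2(\beta)$ and reaches gap at most $\mu_1\ge0$ in $O(\mathrm{SLC}(\mathcal N^2(\beta),\mu_1,\mu_0))$ iterations. A $\delta$-optimal solution of (TR) can be found by approximating the critical points and then solving $O(\log n+\log\log(2/\delta))$ linear systems.*

A classical IPM iteration solves a constant number of linear systems. It is therefore natural to ask whether Theorem 1.1 can be strengthened to $O(1)$ solves per segment, and whether the eigenvalue computation can be dropped. We answer both questions in the following model.

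**Definition 1.2** (Black-box algorithm)**.** A *solve* on a subspace $U\subseteq\mathbb R^n$ is specified by a vector $v$ and an invertible $n\times n$ matrix whose rows are split into blocks $\mathbf C_1,\dots,\mathbf C_\ell$. It returns the unique $x\in U$ that lexicographically minimizes

$$\big(\|\mathbf C_1(x-v)\|,\dots,\|\mathbf C_\ell(x-v)\|\big).$$

A *black-box algorithm* receives $\dim W$ and $z^0$, or $\dim W$ and $(d,I,J)$ in the case of (TR). It adaptively requests solves on $W$ and $W^\perp$. Every measurable computation on the answers is free.

With $\ell=1$, this covers Newton systems with any right-hand side and any positive definite Hessian, and hence higher-order correctors. Larger $\ell$ covers layered least squares steps [16]. TR2-IPM is black-box apart from its eigenvalue computation. Note that $n$ solves reveal $W$ completely.

### 1.1 Our contributions

Our first result rules out a constant number of solves per segment. The algorithm may use a much wider neighborhood than the curve it is compared with, and it may output any number of segments.

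**Theorem 1.3** (Lower Bound for Path Following)**.** *Let $\beta\in(0,1/2]$, $\theta\in(0,1)$, $T\ge1$ and $n\ge10T$. There are a number $\mu_1>0$ and a distribution over instances of (LP) in $n$ variables, with $z^0\in\mathcal N^2(\beta)$ and $\overline\mu(z^0)=1$, such that:*

*(i) Every instance has $\mathrm{SLC}(\mathcal N^2(\beta),0,1)=O(T/\beta)$, with an absolute implied constant.*

*(ii) A randomized black-box algorithm with at most*
$$\frac T{10}\log_2\Big\lfloor\frac n{10T}\Big\rfloor-2$$
*solves has probability less than $1/100$ of outputting a polygonal curve in $\overline{\mathcal N}^{-\infty}(\theta)$ from $z^0$ to a point of gap at most $\mu_1$.*

For a single step, the lower bound survives even if the eigenvalues are supplied. Call $y\in d+W$ a *$K$-approximate* solution of (TR) if $\|y_I\|\le K$ and $\|y_J\|\le K\cdot\mathrm{OPT}$.

**Theorem 1.4** (Lower Bound for a Trust Region Step)**.** *Let $m$ be even, $K\ge1$ and $\varepsilon>0$. There is a distribution over feasible instances of (TR) with $|I|=|J|=m$, whose critical points agree with a fixed list up to a factor $1+\varepsilon$, with the following property. A randomized black-box algorithm with at most $\frac1{10}\log_2m-2$ solves finds a $K$-approximate solution with probability less than $1/100$.*

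Since $K$ is arbitrary, the same holds for the $\ell_\infty$-trust region problem of [7]. For the matching upper bound, we replace the eigenvalue computation by random solves.

**Proposition 1.5.** *For $\delta\in(0,1/2]$, a randomized black-box algorithm finds a $\delta$-optimal solution of a feasible instance of (TR) with $O(\log n+\log\log(2/\delta))$ solves in expectation.*

Fix $\beta\le2^{-8}$ and $c>0$, and let $T$ lie between a sufficiently large constant and $n^{1-c}$. On programs with $\ell_2$ straight line complexity at most $T$, these results show that the optimal worst-case expected number of solves for black-box path following in $\mathcal N^2(\beta)$ is

$$\Theta(T\log n).$$

Without randomization, the eigenvalue computation has no cheap black-box substitute. The next theorem applies even to algorithms that do not follow any path.

**Theorem 1.6** (Lower Bound for Deterministic Algorithms)**.** *Let $n$ be odd and sufficiently large, and let $k\le n/12-2$. For every deterministic black-box algorithm with at most $k$ solves, there is an instance of (LP) with $z^0=(\mathbf 1,\mathbf 1)$ and*

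$$\mathrm{SLC}(\mathcal N^{-\infty}(2/\sqrt n),0,1)\le2,\qquad \mathrm{SLC}(\mathcal N^2(\beta),0,1)=O(\beta^{-1}\log n)\ \text{ for all }\beta\in[1/n,1/2],$$

*on which the algorithm fails to output a feasible $x$ whose value is within $n^{-20\cdot2^k}$ of the optimum.*

By Theorem 1.1 and Proposition 1.5, a randomized algorithm solves all these instances exactly with $O(\log^2n)$ expected solves.

### 1.2 Our techniques

**Randomized algorithms.** We use matrices with rows $(a_i,\lambda_ib_i)$, where the scales $\lambda_i$ grow rapidly. A few vectors $a_i$ are marked, and the central path bends only at their scales. We shuffle the $a_i$ among the rows and add a little noise.

A solve returns $n$ exact real numbers, so we cannot bound its information by counting bits. Arbitrary weights also destroy rotational symmetry. Instead, we show that every solve determines two cuts in the list of rows. A reshuffling that respects the cuts can be corrected, by a vanishing change of the noise, so that the answer stays exactly the same. The unknown part of the matrix then has the original form, and we can repeat the argument. In effect, the algorithm must locate the marks by binary search.

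**Deterministic algorithms.** An adversary keeps an interval of possible scales for one sharp bend of the path. It can answer any solve at the price of roughly halving the logarithmic length of this interval and fixing three more dimensions.

### 1.3 Further related work

The IPM lower bounds in [2, 11, 15] count iterations. By Theorem 1.1, such counts cannot exceed the $\ell_2$ straight line complexity by more than a constant factor if they are to apply to TR2-IPM. Our use of a parameter tending to infinity is in the spirit of [2]. Bending the path with many nearly identical constraints, as in Section 6, is an idea from [11].

Upper bounds on the number of solves for trust region problems appear in [6, 7, 13, 17]. The closest lower bound we know is that of Carmon and Duchi [5], which counts matrix-vector products. Randomized lower bounds in that model [4, 10] concern the cost of one linear system, which is our unit of cost. Dadush, Végh and Zambelli [8] rule out data-independent bounds for deterministic algorithms with a separation oracle. Section 6 follows the resisting oracle method of Nemirovski and Yudin [14].

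### 1.4 Discussion and future directions

The scales in Theorems 1.3 and 1.4 come from a compactness argument, and we do not bound their encoding length. Theorem 1.3 also requires a trajectory as output. We do not know whether a randomized algorithm that only returns an optimal solution can avoid the logarithm. Finally, we do not address the optimal dependence on $\delta$.

### 1.5 Roadmap and organization of the paper

Section 2 collects basic facts. Section 3 proves a lower bound for locating marked rows, and Section 4 derives Theorems 1.3 and 1.4 from it. Sections 5 and 6 prove Proposition 1.5 and Theorem 1.6, and can be read directly after Section 2.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

### 2.1 Preliminaries on solves

For fixed blocks, the result of a solve on $U$ is a linear function $\Pi_U(v)$ of $v$, and $\Pi_U$ is a projection onto $U$.

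**Lemma 2.1.** *(i) If matrices $\mathbf C_1,\dots,\mathbf C_\ell$ have trivial common kernel, then one solve on $V$ lexicographically minimizes $(\|\mathbf C_ix-c_i\|)_i$ over $x\in V$.*

*(ii) Let $U=\{z:(z,x)\in\mathcal L\text{ for some }x\in V\}$, where $\mathcal L$ is a known subspace. Then a solve on $U$ can be simulated by one solve on $V$.*

*Proof.* **Part (i).** Let $K_i=\bigcap_{j<i}\ker\mathbf C_j$. Replace $\mathbf C_ix-c_i$ by its orthogonal projection to $\mathbf C_iK_i$, written in orthonormal coordinates. The minimizers of the earlier objectives lie in a coset of $K_i$, and there the squared $i$th objective changes by a constant. The new blocks form an invertible matrix.

**Part (ii).** Let $D$ be the projection of $\mathcal L$ to the $x$-coordinates. For $x\in D$, the best $z$ with $(z,x)\in\mathcal L$ is a known affine function $z(x)$. Extend it affinely to all $x$. Using (i), minimize over $V$ first the distance to $D$, then the original objectives at $z(x)$, and finally $\|x\|$. □

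**Lemma 2.2.** *Let $0<m<N$, and fix the data of a solve on $V=\ker\mathbf M$ or on $V^\perp$. There are $\mathbf P,\mathbf Q\in\mathbb R^{N\times N}$ and $q\in\mathbb R^N$ such that, for almost every $\mathbf M\in\mathbb R^{m\times N}$, the system*

$$\mathbf Mx=\mathbf 0,\qquad \mathbf Px+\mathbf Q\mathbf M^\top\zeta=q\tag{1}$$

*is nonsingular, and the solve returns $x$ or $y=\mathbf M^\top\zeta$, respectively.*

*Proof.* By symmetry, consider a solve on $V$. Change coordinates so that the blocks are sets of coordinates. For almost every $\mathbf M$, all maximal minors are then nonzero.

Let $S$ be the first block at which the cumulative number of coordinates exceeds $\dim V$. Let $E$ and $F$ be the unions of the earlier and the later blocks. Then $x_E=v_E$ is attainable, and $x_{E\cup S}$ determines $x\in V$. The optimality conditions are

$$x_E=v_E,\qquad x_S+y_S=v_S,\qquad y_F=\mathbf 0,\qquad (x,y)\in V\times V^\perp .$$

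For $v=\mathbf 0$ they give $0=\langle x,y\rangle=-\|x_S\|^2$. Hence $x_{E\cup S}=\mathbf 0$ and $y_{S\cup F}=\mathbf 0$, which forces $x=y=\mathbf 0$. □

### 2.2 Preliminaries on interior point methods

The next two facts are from [7, Lemmas 2.15 and 2.20].

**Lemma 2.3.** *(i) Let $z,z'$ be central with gaps $\mu>\mu'\ge0$. At every point $\bar z\ne z'$ of $[z,z']$,*
$$\bar x\bar s/\overline\mu(\bar z)-\mathbf 1=-\gamma\,(x-x')(s-s')/\mu\quad\text{for some }\gamma\in[0,1].$$

*(ii) If $z,z'\in\mathcal N^{-\infty}(\theta)$ have the same positive gap, then $x\le\frac{2n}{1-\theta}x'$.*

*Proof.* For $\bar z=(1-\alpha)z+\alpha z'$, we have $\overline\mu(\bar z)=(1-\alpha)\mu+\alpha\mu'\ge(1-\alpha)\mu$ and
$$\bar x\bar s=\overline\mu(\bar z)\mathbf 1-\alpha(1-\alpha)(x-x')(s-s').$$
This gives (i). For (ii), use $x_is_i'\le\langle x,s'\rangle+\langle x',s\rangle=2n\mu$ and $x_i's_i'\ge(1-\theta)\mu$. □

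## 3 A Lower Bound for Locating Marked Rows

### 3.1 The search problem

Let $m$ be even, let $I,J$ be disjoint index sets with $|I|,|J|\ge m$, and put $N=|I|+|J|$. Fix integers $\kappa_1=\kappa_2<\kappa_3=\kappa_4<\cdots$, and let $\lambda_i=\Lambda^{\kappa_i}$ for a parameter $\Lambda>1$. Rows $2h-1$ and $2h$ form *level* $h$.

For an array $\omega=(a_i,b_i)_{i\in[m]}$ with $a_i\in\mathbb R^I$ and $b_i\in\mathbb R^J$, let $\mathbf M(\omega)$ have rows

$$M_i=(a_i,\lambda_ib_i),$$

and let $V=\ker\mathbf M(\omega)$. A permutation $\pi$ acts on $\omega$ by moving $a_i$ to row $\pi(i)$ and leaving every $b_i$ in place.

A *search problem* further specifies a center $\omega_0$, a radius $r>0$, disjoint intervals $Z_1,\dots,Z_T\subseteq[m]$ called *zones*, and rows $i_t\in Z_t$. We draw $\pi$ by permuting each zone uniformly and independently. We then draw $\omega$ uniformly from the cube $\pi\omega_0+[-r,r]^{mN}$. The *marks* are $\mathbf j=(\pi(i_1),\dots,\pi(i_T))$.

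Let $\mathrm{val}_\Lambda(k)$ be the supremum of the probability of outputting $\mathbf j$, over all algorithms that know the search problem and $\Lambda$ and make $k$ solves on $V$ or $V^\perp$. By averaging, it suffices to consider deterministic algorithms.

**Theorem 3.1.** *For every search problem and every $k\ge0$,*

$$\limsup_{\Lambda\to\infty}\mathrm{val}_\Lambda(k)\le\frac{2^{10k}}{\prod_t|Z_t|}.$$

In the rest of this section, $\Lambda$ runs through a sequence tending to infinity, and we pass to subsequences freely. Implied constants may depend on anything except $\Lambda$.

### 3.2 Orders of magnitude

Let $F=F_\Lambda$ be a sequence of nonzero rational functions of $\omega$ of bounded degree. Normalize the coefficient vectors of the numerator and the denominator, and pass to a subsequence along which both converge. This gives numbers $[F]=[F]_\Lambda>0$ such that $F/[F]$ converges to a nonzero rational function. The convergence holds in $C^1$ on compact sets avoiding a proper algebraic subset. In particular, for almost every $\omega$,

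$$|F(\omega)|\asymp[F]\qquad\text{and}\qquad\|\nabla F(\omega)\|=O([F]).\tag{2}$$

We put $[0]=0$. For a vector $F$, we let $[F]$ be the maximum over its coordinates.

The next lemma is an elementary case of known results on the convergence of image measures [1].

**Lemma 3.2.** *Let $F_\Lambda$ be rational maps of bounded degree that converge almost everywhere to a permutation $\pi$ of the coordinates. If the random array $\omega$ has a density, then the total variation distance between the laws of $F_\Lambda(\omega)$ and $\pi\omega$ tends to $0$.*

*Proof.* Every subsequence has a further subsequence with $[F_\Lambda-\pi]\to0$. Along it, $F_\Lambda\to\pi$ in $C^1$ on compact sets avoiding a proper algebraic subset. Approximate the density in $L^1$ by a finite combination of indicators of closed cubes avoiding this subset.

On such a cube $Q$, the map $F_\Lambda$ is eventually injective, and its absolute Jacobian tends uniformly to $1$. The image of Lebesgue measure on $Q$ therefore has density $1+o(1)$ on a set of volume $(1+o(1))\mathrm{vol}(Q)$. This set lies in an $o(1)$-neighborhood of $\pi Q$, and the claim follows. □

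Now let $m\ge2$, and fix one solve for each $\Lambda$, chosen independently of $\omega$. By Cramer's rule, the solution $(x,\zeta)$ of (1) is rational in $\omega$ with bounded degree. Define

$$w_i=\langle a_i,x_I\rangle=-\lambda_i\langle b_i,x_J\rangle,\qquad \alpha=\max_i\,[\zeta_i],\qquad\alpha'=\max_i\lambda_i[\zeta_i].$$

Fix $l\in I$ and $l'\in J$ with $[x_l]=[x_I]$ and $[x_{l'}]=[x_J]$. The next lemma shows that each of $w$ and $\zeta$ changes its behavior at only one scale, whatever the weights of the solve are.

**Lemma 3.3.** *For every row $i$,*
$$[w_i]\asymp\min\{[x_I],\lambda_i[x_J]\}\qquad\text{and}\qquad[\zeta_i]\asymp\min\{\alpha,\alpha'/\lambda_i\}.$$

*Proof.* The upper bounds are immediate, so we may assume that the relevant minimum is positive. Swapping the two entire rows $i,i'$ of a level preserves $V$. Hence $[w_i]\asymp[w_{i'}]$ and $[\zeta_i]\asymp[\zeta_{i'}]$.

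Fix an $\omega$ at which (2) holds and all the systems (1) are nonsingular. Differentiating (1) in a direction $\dot{\mathbf M}$ gives

$$\mathbf M\dot x=-\dot{\mathbf M}x,\qquad\mathbf P\dot x+\mathbf Q(\mathbf M^\top\dot\zeta+\dot{\mathbf M}^\top\zeta)=\mathbf 0.\tag{3}$$

For the first bound, choose a unit vector $\eta\perp\zeta$ supported on $\{i,i'\}$. With $e_l,e_{l'}$ denoting unit vectors, let
$$\dot{\mathbf M}=\eta\,(e_l/x_l-e_{l'}/x_{l'})^\top .$$
Then $\dot{\mathbf M}x=\mathbf 0$ and $\dot{\mathbf M}^\top\zeta=\mathbf 0$, so $\dot x=\mathbf 0$ and $\dot w=\eta$. The corresponding direction $\dot\omega$ has norm $O(1/[x_I]+1/(\lambda_i[x_J]))$. By (2), $1=O([w_i]\|\dot\omega\|)$, as required.

For the second bound, choose a unit vector $\eta\perp w$ supported on $\{i,i'\}$, and write $\mathbf M^\top\eta=(a_*,\lambda_ib_*)$. Then $a_*\perp x_I$ and $b_*\perp x_J$. Let rows $h$ and $h'$ attain $\alpha$ and $\alpha'$, and let

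$$\dot{\mathbf M}=-e_h(a_*,\mathbf 0)^\top/\zeta_h-e_{h'}(\mathbf 0,\lambda_ib_*)^\top/\zeta_{h'}.$$

Now $\dot x=\mathbf 0$ and $\dot\zeta=\eta$ solve (3), while $\|\dot\omega\|=O(1/\alpha+\lambda_i/\alpha')$. By (2), $1=O([\zeta_i]\|\dot\omega\|)$. □

### 3.3 The information in one solve

**Lemma 3.4.** *Along a subsequence, there is a set $E\subseteq[m]$ that is the union of two sets, each consisting of one level or two consecutive levels. There are also functions $\mathsf D(\omega)$ and $\omega'(\omega)$, depending on $\Lambda$ and defined almost everywhere, with the following properties.*

*(i) $\omega'$ is an array on the rows $\mathcal R=[m]\setminus E$, with at most one column deleted from each of $I$ and $J$. It converges for almost every $\omega$.*

*(ii) $\mathsf D$ determines the result of the fixed solve. Given $\mathsf D$, any solve on $V$ or $V^\perp$ can be simulated by one solve on $V'=\ker\mathbf M(\omega')$ or on $V'^\perp$, where the rows keep their scales.*

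*(iii) Suppose that $\pi$ fixes $E$ pointwise and preserves every maximal interval of $\mathcal R$, that $\tau_\Lambda\to0$, and that $\omega$ has a density. Then the laws of*
$$\big(\mathsf D(\omega),\ \pi\omega'(\omega)+\tau_\Lambda\big)\qquad\text{and}\qquad\big(\mathsf D(\pi\omega),\ \omega'(\pi\omega)\big)$$
*have total variation distance $o(1)$.*

*Proof.* Define
$$X^-=\{i:\lambda_i[x_J]\le[x_I]\},\qquad Y^-=\{i:\lambda_i\alpha\le\alpha'\},$$
and let $X^+,Y^+$ be their complements. We may assume that these sets do not depend on $\Lambda$.

Let $E$ consist of the last levels of $X^-$ and $Y^-$ and the first levels of $X^+$ and $Y^+$. Let $c^\pm$ be the odd row of the level chosen from $X^\pm$, and let $d^\pm$ be the even row of the level chosen from $Y^\pm$. These rows are distinct. Objects attached to an empty set are omitted, and so are $d^\pm$ if $\zeta\equiv\mathbf 0$.

**Part (i).** For $i\in\mathcal R\cap X^\pm$ and $c=c^\pm$, write

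$$M_i=(\bar a_i,\lambda_i\bar b_i)+\gamma_i\vartheta_iM_c,\qquad\vartheta_i=\min\{1,\lambda_i/\lambda_c\},\qquad\gamma_i=\frac{w_i}{\vartheta_iw_c}.\tag{4}$$

If $x_I\equiv\mathbf 0$ or $x_J\equiv\mathbf 0$, then $w\equiv\mathbf 0$, and we take $\gamma_i=0$ instead. In all cases $\bar a_i\perp x_I$ and $\bar b_i\perp x_J$. Lemma 3.3 gives $\gamma_i=O(1)$ almost everywhere. Since row $i$ is not in the level of $c$,

$$\begin{aligned}a_i&=\bar a_i+o(1),&b_i&=\bar b_i+\gamma_ib_c&&\text{for }i\in\mathcal R\cap X^-,\\ a_i&=\bar a_i+\gamma_ia_c,&b_i&=\bar b_i+o(1)&&\text{for }i\in\mathcal R\cap X^+.\end{aligned}\tag{5}$$

Obtain $\omega'$ from $(\bar a_i,\bar b_i)_{i\in\mathcal R}$ by deleting column $l$ unless $x_I\equiv\mathbf 0$, and column $l'$ unless $x_J\equiv\mathbf 0$. The two orthogonality relations restore the deleted entries. Thus
$$(\bar a_i,\lambda_i\bar b_i)=\mathbf C(a_i',\lambda_ib_i')$$
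for a block diagonal matrix $\mathbf C$ determined by $x$. By the choice of $l$ and $l'$, its entries are $O(1)$. Since $[\omega']=O(1)$, the array $\omega'$ converges almost everywhere along a subsequence.

**Part (ii).** Let $\mathsf D$ consist of $x$, $y=\mathbf M^\top\zeta$, the rows of $\mathbf M$ in $E\setminus\{d^-,d^+\}$, and the vectors

$$u^\pm=\zeta_{d^\pm}M_{d^\pm}+\sum_{i\in\mathcal R\cap Y^\pm}\zeta_iM_i.\tag{6}$$

Let $H$ be the span of these rows and of $u^\pm$. By (4) and (6),
$$V^\perp=H+\mathbf CV'^\perp,\qquad V=\{z\in H^\perp:\mathbf C^\top z\in V'\}.$$
Both $H$ and $\mathbf C$ are determined by $\mathsf D$, so Lemma 2.1(ii) applies.

**Part (iii).** We construct a new array $\tilde\omega=F_\Lambda(\omega)$ in three steps.

1. Put $\tilde\omega'=\pi\omega'+\tau_\Lambda$. Put $\tilde\gamma_i=\gamma_i$ on $\mathcal R\cap X^-$ and $\tilde\gamma_{\pi(i)}=\gamma_i$ on $\mathcal R\cap X^+$. Rebuild the rows in $\mathcal R$ by (4), using the original $\mathbf C$ and $M_{c^\pm}$.
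2. Put $\tilde\zeta_{\pi(i)}=\zeta_i$ on $\mathcal R\cap Y^-$, and $\tilde\zeta_i=\zeta_i$ elsewhere.
3. Keep the rows in $E\setminus\{d^-,d^+\}$. Choose the rows $d^\pm$ so that the sums (6), formed with $\tilde\zeta$ and the new rows, keep their values.

The map $F_\Lambda$ is rational of bounded degree. By construction, $\mathbf M(\tilde\omega)x=\mathbf 0$ and $\mathbf M(\tilde\omega)^\top\tilde\zeta=y$.

We claim that $F_\Lambda\to\pi$ almost everywhere. For $i\in\mathcal R$, (5) gives $\tilde a_{\pi(i)}=a_i+o(1)$ and $\tilde b_i=b_i+o(1)$. It remains to check the rows $d^\pm$.

For $d=d^-$ and $i\in\mathcal R\cap Y^-$, Lemma 3.3 gives $\zeta_i/\zeta_d=O(1)$, and we have $\lambda_i/\lambda_d=o(1)$. Hence
$$\tilde a_d-a_d=\sum_i\frac{\zeta_i}{\zeta_d}(a_i-\tilde a_{\pi(i)})=o(1),\qquad\tilde b_d-b_d=\sum_iO(\lambda_i/\lambda_d)=o(1).$$

For $d=d^+$ and $i\in\mathcal R\cap Y^+$, it gives $\zeta_i/\zeta_d=O(\lambda_d/\lambda_i)=o(1)$. Hence
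$$\tilde a_d-a_d=o(1),\qquad\tilde b_d-b_d=\sum_i\frac{\lambda_i\zeta_i}{\lambda_d\zeta_d}(b_i-\tilde b_i)=o(1).$$

This proves the claim. By Lemma 3.2, the laws of $\tilde\omega$ and $\pi\omega$ are $o(1)$-close. In particular, with probability $1-o(1)$, the array $\tilde\omega$ avoids the null set excluded in Lemma 2.2. Then $(x,\tilde\zeta)$ is the unique solution of (1) at $\tilde\omega$. It follows that $\mathsf D(\tilde\omega)=\mathsf D(\omega)$ and $\omega'(\tilde\omega)=\pi\omega'(\omega)+\tau_\Lambda$, which proves (iii). □

### 3.4 Proof of the search lower bound

*Proof of Theorem 3.1.* We use induction on $k$, simultaneously for all search problems. For $k=0$, the bound holds because $\mathbf j$ is uniform on $\prod_tZ_t$. The case $m=0$ is trivial.

Otherwise, choose a sequence $\Lambda\to\infty$ and deterministic algorithms whose success probabilities tend to the limit superior. Apply Lemma 3.4 to their first solves.

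Split each zone into *pieces*: its rows in $E$, as singletons, and the maximal intervals of its remaining rows. The set $E$ creates at most ten boundaries between consecutive rows. A zone containing $g$ of these boundaries has $g+1\le2^g$ pieces. So there are at most $2^{10}$ ways to choose one piece $S_t\subseteq Z_t$ for every $t$.

Fix such a choice and condition on $\mathbf j\in\prod_tS_t$. This event has probability $\prod_t|S_t|/|Z_t|$. It suffices to show that the conditional success probability is at most

$$2^{10(k-1)}\Big/\prod_t|S_t|+o(1).\tag{7}$$

Let $\mathcal G$ be the group of permutations of the sets $S_t$. The conditional law of $(\omega,\mathbf j)$ is invariant under $\mathcal G$. Apply Lemma 3.4(iii) separately for each value of $\mathbf j$. For every $\varepsilon>0$, we obtain an $r'>0$ such that the laws of

$$(\mathsf D,\omega',\mathbf j)\qquad\text{and}\qquad(\mathsf D,\ \sigma\omega'+\tau,\ \sigma\mathbf j)$$

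are $\varepsilon$-close for all large $\Lambda$, all $\sigma\in\mathcal G$ and all $\|\tau\|_\infty\le r'$. Indeed, otherwise some sequence $\tau_\Lambda\to0$ would contradict the lemma. The laws remain $\varepsilon$-close when $\sigma$ and $\tau$ are drawn uniformly and independently.

By Lemma 3.4(ii), the rest of the algorithm can be simulated from $\mathsf D$ with $k-1$ solves on the reduced array. Run this simulation in the second experiment, and condition on $(\mathsf D,\omega',\mathbf j)$. The simulation now faces a search problem with center $\omega'$ and radius $r'$. Its zones are those $S_t$ that lie in $\mathcal R$; the other $S_t$ are singletons.

Moving the center of a search problem by $\Delta$ changes its distribution, and hence its value, by $O(\|\Delta\|/r')$, uniformly in $\Lambda$. The centers $\omega'$ converge almost surely. The induction hypothesis at the limiting center, together with the reverse Fatou lemma, therefore gives (7) up to an additive $\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete. □

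## 4 Lower Bounds for Path Following and Trust Region Steps

### 4.1 Description of the instances

Let $m=2T\ell$ and $\lambda_i=\Lambda^{\lceil i/2\rceil}$. Split the rows into $T$ consecutive zones of $\ell$ levels each, and fix a row $i_t$ in each zone. The columns in $I$ correspond to variables $(p,u)\in\mathbb R^T\times\mathbb R^m$, and those in $J$ to $v\in\mathbb R^m$. For a parameter $R\ge1$, the center $\omega_0$ is

$$a_{i_t}=(Re_t,e_{i_t}),\qquad a_i=(\mathbf 0,e_i)\ \text{ for all other rows},\qquad b_i=e_i.$$

We choose first $R$ large, then $r$ small, and finally $\Lambda$ large. For $\omega$ drawn as in Section 3.1, consider

$$\min\{\|v\|_1:\ (p,u,v)\in V,\ \ \mathbf 0\le p\le2\cdot\mathbf 1,\ \ -\mathbf 1\le u\le\mathbf 1\}.\tag{8}$$

Its standard form has the $T(8\ell+2)$ variables
$$x=(p,\ 2\cdot\mathbf 1-p,\ \mathbf 1+u,\ \mathbf 1-u,\ v^+,\ v^-),\qquad v=v^+-v^-.$$
A nonnegative vector $s=(s_1,\dots,s_6)$, split in the same way, is dual feasible exactly when

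$$s_5+s_6=2\cdot\mathbf 1\qquad\text{and}\qquad y:=(s_1-s_2,\ s_3-s_4,\ s_5-\mathbf 1)\in V^\perp.$$

Since $y\perp(p,u,v)$, every feasible pair satisfies

$$\langle x,s\rangle=2\langle\mathbf 1,s_2\rangle+\langle\mathbf 1,s_3+s_4\rangle+\langle\mathbf 1,v^++v^-\rangle.\tag{9}$$

The starting point has $s=\mathbf 1$, $p=\mathbf 1$, $u=\mathbf 0$ and $v^\pm=\mathbf 1\pm v/2$, where $v$ is the unique vector with $(\mathbf 1,\mathbf 0,v)\in V$. Its gap is $1$. As $\Lambda\to\infty$, we have $v\to\mathbf 0$ uniformly, so the starting point lies in $\mathcal N^2(\beta)$.

### 4.2 The straight line complexity

Let $\phi(\nu)=\min\{1,\max\{1,\nu\}/R\}$, and let $j_t$ be the $t$th mark.

**Lemma 4.1.** *Let $r$ be sufficiently small in terms of $m$, $R$ and $\beta$. For every $\Lambda$, each instance (8) has a polygonal curve in $\overline{\mathcal N}^2(\beta)$ with $O(T/\beta)$ segments along which the gap decreases from $1$ to $0$. Its point with gap $\mu$ satisfies $p_t\asymp\phi(\lambda_{j_t}\mu)$ for all $t$. The implied constants are absolute.*

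*Proof.* **The instance without noise.** For $\omega=\pi\omega_0$, the program is a product with one factor per row. On an unmarked row, the central path has $u=v=0$ and $v^\pm=\mu$.

A marked row reads $Rp+u+\lambda v=0$ in scalar variables. Write $\nu=\lambda\mu$ and $y=\mu\eta\,(R,1,\lambda)$. Centrality and feasibility give

$$R\eta=\frac{2(1-p)}{p(2-p)},\qquad\eta=\frac{-2u}{1-u^2},\qquad v^\pm=\frac\mu{1\pm\nu\eta},\qquad Rp=-u+\frac{2\nu^2\eta}{1-\nu^2\eta^2}.$$

The last right-hand side has the sign of $\eta$. Hence $\eta>0$ and $p<1$. Multiplying the last equation by $\eta$ yields

$$\frac{2u^2}{1-u^2}+\frac{2(\nu\eta)^2}{1-(\nu\eta)^2}=\frac{2(1-p)}{2-p}<1.$$

Thus $|u|$ and $\nu\eta$ are below $1/\sqrt3$. It follows that $Rp\asymp\eta(1+\nu^2)$ and $R\eta\asymp(1-p)/p$. So $p^2/(1-p)\asymp(1+\nu^2)/R^2$, which means $p\asymp\phi(\nu)$.

Give each coordinate a reference function of $\mu$. It is $\phi(\lambda_{j_t}\mu)$ for $p_t$, it is $\mu$ for $v^\pm$, and it is $1$ otherwise. Let $\hat x_i(\mu)$ be the central path coordinate divided by its reference function.

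On unmarked rows, $\hat x_i=1$. On a marked row, $\hat x_i\asymp1$, and $\hat x_i$ is one of six fixed semialgebraic functions of $(\nu,R)$. Its number of monotonicity intervals in $\nu$ is therefore bounded independently of $R$ [12, Chapter 3]. Hence the total variations of the functions $\ln\hat x_i$ sum to $O(T)$, and these functions extend continuously to $\mu=0$.

Place breakpoints on the central path at the at most $2T$ kinks of the reference functions. Add a breakpoint whenever the summed variation has grown by $\beta/4$. This gives $O(T/\beta)$ segments.

Consider consecutive breakpoints $z,z'$ with gaps $\mu>\mu'$, and let $\varepsilon_i$ be the change in $\ln\hat x_i$. Between them, each reference function is constant or proportional to $\mu$. So one of the ratios $x_i'/x_i$ and $s_i'/s_i$ equals $\exp(\pm\varepsilon_i)$, and the other lies in $[0,2]$. Consequently,

$$\|(x-x')(s-s')\|_1/\mu\le2\sum_i|\varepsilon_i|\le\beta/2.$$

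By Lemma 2.3(i), the curve lies in $\overline{\mathcal N}^2(\beta/2)$. The reference functions are affine on each segment, so the coordinate estimates hold along the whole curve.

**Adding the noise.** The matrices with rows $a_i$ and with rows $b_i$ both have full row rank at the center. Hence $\mathbf M(\omega)=\mathbf M(\pi\omega_0)\mathbf G^{-1}$ for a block diagonal $\mathbf G=\mathrm{diag}(\mathbf G_I,\mathbf G_J)$. This matrix is independent of $\Lambda$ and tends to the identity as $r\to0$.

Transform the curve by
$$(p,u,v)\mapsto\mathbf G(p,u,v),\qquad y\mapsto\mathbf G^{-\top}y,$$
keeping $s_2$, $s_3+s_4$ and $v^++v^-$ fixed. This affine map produces solutions of the perturbed equality constraints. By (9), it preserves the gap.

At gap $\mu$, the first four primal blocks and the last two dual blocks have order $1$, and the other blocks have order $\mu$, with constants depending only on $R$. Since $\mathbf G$ is block diagonal, each coordinate changes by a factor that tends to $1$ as $r\to0$, uniformly in $\mu$ and $\Lambda$. The lemma follows. □

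### 4.3 Proofs of the lower bounds

*Proof of Theorem 1.3.* We may assume $\theta\ge\beta$. Take $\ell=\lfloor n/(10T)\rfloor$. Pad (8) to $n$ variables with nonnegative variables of cost $1$ that appear in no constraint. These follow $x_i=\mu$, $s_i=1$ and add no centrality error. Lemma 4.1 gives (i).

For (ii), let $\mu_1=\Lambda^{-m/2}$ and $R=C(n/(1-\theta))^2$ for a large absolute constant $C$, and let $\Lambda\ge R$. A valid output curve contains a point of gap $\Lambda^{-h}$ for each $h=0,\dots,m/2$.

Suppose that mark $t$ lies in level $g$. At gap $\Lambda^{-h}$, the curve of Lemma 4.1 has $p_t\asymp1$ if $h<g$, and $p_t\asymp1/R$ if $h\ge g$. By Lemma 2.3(ii), the output curve has $p_t>R^{-1/2}$ exactly when $h<g$. It therefore determines the levels of all the marks. Guessing the row within each level recovers $\mathbf j$ with probability $2^{-T}$.

One solve on $V$ computes the starting point. By Lemma 2.1(ii), each solve for (8) costs one solve on $V$ or $V^\perp$. Theorem 3.1 now bounds the success probability of every algorithm with $k$ solves by

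$$2^T\cdot\frac{2^{10(k+1)}}{(2\ell)^T}+o(1).$$

For $k\le\frac T{10}\log_2\ell-2$, this is at most $2^{-10}+o(1)$, which is below $1/100$ for large $\Lambda$. □

*Proof of Theorem 1.4.* Take $T=1$ and $R=5K$, and let $j$ be the mark. Consider (TR) on the affine space $\{(u,v):(1,u,v)\in V\}$, with $y_I=u$ and $y_J=v$. Let $d$ be its point with $u=\mathbf 0$. As above, computing $d$ and simulating a solve each cost one solve on $V$ or $V^\perp$.

For small $r$, the matrix $\mathbf B_I$ is close to a permutation matrix, and $\mathrm{diag}(\lambda)^{-1}\mathbf B_J$ is close to the identity. The critical points are the squared singular values of $\mathbf B_J^{-1}\mathbf B_I$. They are therefore within a factor $1+\varepsilon$ of the numbers $\lambda_i^{-2}$.

The column of $p$ is $Re_j$ plus noise. Cancelling the noise with $u$ and the term $Re_j$ with $v$ shows that $\mathrm{OPT}\le2R/\lambda_j$. Conversely, row $j$ gives $4K\le2\|u\|+2\lambda_j\|v\|$. Every $K$-approximate solution thus satisfies

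$$K\le\lambda_j\|v\|\le10K^2.$$

For $\Lambda>10K$, this determines the level of $j$. By Theorem 3.1, the success probability is at most $2\cdot2^{10(k+1)}/m+o(1)\le2^{-9}+o(1)$. □

## 5 Solving the Trust Region Problem without Eigenvalues

Let $y(\lambda)$ minimize $\|y_J\|^2+\lambda\|y_I\|^2$ over $d+W$, and let $\psi(\lambda)=\|y_I(\lambda)\|^2$. One solve evaluates $y(\lambda)$, including the limits $\lambda=0$ and $\lambda=\infty$. Differentiating the optimality condition shows that one more solve gives $\psi'(\lambda)$.

We use the following facts from [7, Algorithm 3 and Lemmas 7.5 and 7.13], with $\nu=\delta/4$ and any $\varrho\ge2$.

- The function $\psi$ is nonincreasing. If $\psi(0)<1+\delta$, then $y(0)$ is $\delta$-optimal. If $1\le\psi(\lambda)<1+\delta$, then $y(\lambda)$ is $\delta$-optimal.
- Suppose that $\psi(\lambda_1)>1\ge\psi(\lambda_2)$, and that either $\lambda_2/\lambda_1\le(\varrho/\nu)^2$ or no critical point lies in $(\nu\lambda_1,\lambda_2/\nu)$. Then $O(\log\log(\varrho n/\delta))$ evaluations find a $\lambda$ with $1\le\psi(\lambda)<1+\delta$.

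It remains to find such a pair $\lambda_1,\lambda_2$. We estimate individual critical points by random restrictions, a device familiar from randomized rank-revealing factorizations [9].

For $w\in\mathbb R^I$, let $q(w)=\min\{\|y_J\|^2:y\in W,\ y_I=w\}\in[0,\infty]$. Simultaneously diagonalizing $\mathbf B_I\mathbf B_I^\top$ and $\mathbf B_J\mathbf B_J^\top$ gives an orthonormal basis in which

$$q(w)=\sum_i\beta_iw_i^2,\qquad0\le\beta_1\le\dots\le\beta_{|I|}\le\infty.$$

The finite positive $\beta_i$ are the critical points.

**Lemma 5.1.** *There is a $\varrho=n^{O(1)}$ such that, for any given $i$, one solve yields a number $\hat\beta_i\in[\beta_i/\varrho,\varrho\beta_i]$ with probability at least $1-n^{-2}$.*

*Proof.* Draw a standard Gaussian matrix $\mathbf G$ with $i$ rows, and let $\hat\beta_i=\min\{q(w):\mathbf Gw=e_1\}$. By Lemma 2.1(i), one solve with the layers $\mathbf Gy_I-e_1$, $y_J$ and $y$ computes this value. It is infinite if the first layer cannot be made zero.

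Work in the basis above, in which $\mathbf G$ is still Gaussian. Using only the first $i$ coordinates gives $\hat\beta_i\le\beta_i\|\mathbf G_{[i]}^{-1}\|^2$.

Next, let $\eta$ be a unit vector orthogonal to the first $i-1$ columns of $\mathbf G$. Every solution of $\mathbf Gw=e_1$ has $|\eta_1|\le\|\mathbf G\|\,\|(w_h)_{h\ge i}\|$. Hence $\hat\beta_i\ge\beta_i\eta_1^2/\|\mathbf G\|^2$.

By standard Gaussian estimates, the three quantities $\|\mathbf G_{[i]}^{-1}\|$, $\|\mathbf G\|$ and $1/|\eta_1|$ are at most $n^{O(1)}$ with the stated probability. □

*Proof of Proposition 1.5.* We may assume $\psi(0)\ge1+\delta$, and feasibility gives $\psi(\infty)\le1$. Put $\hat\beta_0=0$ and $\hat\beta_{|I|+1}=\infty$. Binary search on the index, computing estimates only when needed, finds an $i$ with $\psi(\hat\beta_i)>1\ge\psi(\hat\beta_{i+1})$ in $O(\log n)$ solves.

With probability at least $1/2$, all estimates are accurate. If $\hat\beta_{i+1}/\hat\beta_i\le(\varrho/\nu)^2$, we have the required pair. Otherwise, cut the interval at $\varrho\hat\beta_i/\nu$ and $\nu\hat\beta_{i+1}/\varrho$. The outer parts satisfy the ratio condition, and the middle part satisfies the condition on critical points. Two more evaluations select the correct part.

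The final value of $\psi$ certifies success. We restart whenever this check fails or the solve budget is exceeded. □

## 6 A Linear Lower Bound for Deterministic Algorithms

In this section $n=2m+1$. The coordinates are split into sets $I$ and $J$ of size $m$ and one further coordinate $0$.

### 6.1 The adversary

A *state* consists of subspaces $X\perp Y$ and vectors $g_1,g_2\perp Y$ and $h_1,h_2\perp X$ with $\langle g_i,h_j\rangle=\delta_{ij}$. A subspace $W$ is *consistent* with the state if $X\subseteq W\subseteq Y^\perp$.

**Lemma 6.1.** *Consider a state with $2(\dim X+\dim Y)+11\le m$, a solve, and a number $M>0$. There is a choice*
$$(S,S',\kappa)\in\{(I,J,2/M),\ (J,I,2M)\}$$
*such that, for all $\gamma_1,\gamma_2>0$, there is a state $(X',Y',g_i+e_i,h_i+f_i)$ with the following properties.*

*(i) $X\subseteq X'$ and $Y\subseteq Y'$, and their total dimension grows by at most $3$.*

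*(ii) The solve has the same result for all subspaces consistent with the new state.*

*(iii) The vectors $e_i$ and $f_i$ are orthogonal to $\mathbf 1$ and supported on $S$ and $S'$, respectively. Moreover, $\|e_i\|\le\gamma_i$ and $\|f_i\|\le\kappa/\gamma_i$.*

*Proof.* Exchanging $(X,g)$ with $(Y,h)$ and $M$ with $1/M$ leaves the statement unchanged. We may therefore assume that the solve is on $W$. Let $v$ be its target vector.

For a subspace $Z$, let $\mathrm{res}(Z)=\ker\Pi_{Z^\perp}$. It has dimension $\dim Z$ and contains $v-\Pi_{Z^\perp}(v)$. It also grows with $Z$: if $\mathbf 0$ is optimal in a subspace, it is optimal in every smaller one.

Put $\bar Y=Y+\mathrm{span}(h_1,h_2)$. The dimension assumption lets us choose $\mathbf U,\mathbf V\in\mathbb R^{n\times3}$ whose columns are orthogonal to
$$X,\quad g_1,\quad g_2,\quad\bar Y,\quad\mathrm{res}(\bar Y),\quad v,\quad\mathbf 1,$$
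such that $\mathbf U$ and $M\mathbf V$ have orthonormal columns supported on $I$ and $J$, respectively. Let

$$\mathbf K=\mathbf U+\mathbf V,\qquad Z=\mathbb Rv+\mathrm{res}(\bar Y+\mathrm{im}\,\mathbf K).$$

Modulo $\mathbb Rv+\mathrm{res}(\bar Y)$, the space $Z$ has dimension at most $3$. So the pairs $(a,b)\in\mathbb R^3\times\mathbb R^3$ with $\mathbf Ua+\mathbf Vb\perp Z$ form a space of dimension at least $3$. On some plane in this space, the quadratic form $\|a\|^2-\|b\|^2$ is either nonnegative or nonpositive.

Suppose it is nonnegative. Then the plane contains pairs $(a_1,b_1)$ and $(a_2,b_2)$ with $a_1,a_2$ orthonormal and $\|b_i\|\le1$. Define

$$e_i=\gamma_i\mathbf Ua_i,\qquad f_i=\mathbf V(b_i-a_i)/\gamma_i,\qquad y_i=h_i-\mathbf Ka_i/\gamma_i,$$
$$Y'=Y+\mathrm{span}(y_1,y_2),\qquad x=\Pi_{Y'^\perp}(v),\qquad X'=X+\mathbb Rx.$$

Properties (i) and (iii) hold with the choice $(I,J,2/M)$. Property (ii) holds because $x$ is optimal over $Y'^\perp$ and belongs to every consistent subspace.

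It remains to check that we have a state. First,
$$\langle g_j+e_j,y_i\rangle=\delta_{ij}-(\gamma_j/\gamma_i)\langle a_j,a_i\rangle=0.$$
Second, $h_i+f_i=y_i+(\mathbf Ua_i+\mathbf Vb_i)/\gamma_i$ is orthogonal to $x$, since $x\in Z\cap Y'^\perp$. The other conditions follow directly from the choice of $\mathbf U$ and $\mathbf V$.

If the form is nonpositive, apply the same argument to $(M\mathbf V,M\mathbf U)$. This gives the choice $(J,I,2M)$. □

### 6.2 The instances

Write $[a,b,c]$ for the vector equal to $a$ on $I$, to $b$ on $J$, and to $c$ at coordinate $0$. For $0<t\le n^{-3}$, let

$$y_0=[1,1,-m],\qquad w_t=[t,1-t,1],\qquad u_t=[0,1/m,t-1].$$

We call $W$, with $z^0=(\mathbf 1,\mathbf 1)$, a *$t$-instance* if
$$y_0\in W^\perp,\qquad w_t+e\in W,\qquad u_t+f\in W^\perp$$
for some $e,f\perp\mathbf 1$ supported on $I\cup J$ with

$$\|e_I\|,\ \|f_J\|\le n^{-3},\qquad\|e_J\|,\ \|f_I\|\le n^{-3}t.\tag{10}$$

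**Lemma 6.2.** *For large $n$, every $t$-instance satisfies the straight line complexity bounds of Theorem 1.6 and has an optimal solution with $x_0=0$.*

*Proof.* First consider the subspace $\mathbb Rw_t$. For $\xi\in(0,1]$, its central path is

$$x(\xi)=[x_I,x_J,\xi]=[1-t+t\xi,\ t+(1-t)\xi,\ \xi],\qquad s(\xi)=\frac{\mu(\xi)}{x(\xi)},$$

where the condition $\langle s,w_t\rangle=m+1$ gives

$$\mu(\xi)=\frac{m+1}{mt/x_I+m(1-t)/x_J+1/\xi}.$$

The path extends continuously to $\xi=0$. As $\xi$ decreases from $1$ to $0$, the gap decreases strictly from $1$ to $0$. Meanwhile $s_0=\mu(\xi)/\xi$ increases strictly from $1$ to $m+1$.

Consider a chord along which $s_0$ grows by a factor $1+\Delta$, and the vector $(x-x')(s-s')/\mu$ from Lemma 2.3(i). Its entry at $0$ lies in $[-\Delta,0]$, and its entries on $I$ have absolute value at most $2t$. The entries sum to zero, so those on $J$ have absolute value at most $\Delta/m+2t$. The chord therefore lies in

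$$\overline{\mathcal N}^{-\infty}(\Delta/m+2t)\cap\overline{\mathcal N}^2(2\Delta+4mt).$$

A single breakpoint at $s_0=\sqrt{m+1}$ gives two segments in $\overline{\mathcal N}^{-\infty}(1/\sqrt m+2t)$. Taking $\Delta\le\beta/4$ gives $O(\beta^{-1}\log n)$ segments in $\overline{\mathcal N}^2(\beta/2+4mt)$.

We now transfer both curves to the $t$-instance. Their points have the form
$$x=\mathbf 1-(1-x_0)w_t,\qquad s=[s_I,s_J,s_0]=\mathbf 1+(s_I-1)y_0+m(s_J-s_I)u_t.$$
Replace $w_t$ by $w_t+e$ and $u_t$ by $u_t+f$. This affine map produces solutions of the equality constraints. It preserves the gap, because $\langle x,s\rangle=\langle\mathbf 1,x+s\rangle-n$.

The linear inequalities $x_I\ge1/2$, $x_J\ge t$ and $ts_J\le s_I\le s_J$ hold on the path, and hence on its chords. By (10), the relative changes of $x$ and $s$ have norm $O(n^{-2})$. For large $n$, the new curves lie in the required neighborhoods. They end at a pair with gap $0$ and $x_0=0$. □

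### 6.3 Proof of the deterministic lower bound

*Proof of Theorem 1.6.* Start from the state $X=\{\mathbf 0\}$, $Y=\mathbb Ry_0$ and

$$g_1=[0,1,1],\qquad g_2=[-1,1,0],\qquad h_1=[0,0,1],\qquad h_2=[0,1/m,-1].$$

Then $w_t=g_1-tg_2$ and $u_t=h_2+th_1$. The adversary also keeps an interval $[L,U]$, initially $[n^{-20\cdot2^k},n^{-3}]$. Let $\eta=n^{-4}$.

For each solve, apply Lemma 6.1 with $M=\sqrt{LU}$. Its dimension assumption holds throughout, since $6k+7\le m$.

- For the choice $(I,J,2/M)$, replace $U$ by $U'=\eta^2M/2$, and take $(\gamma_1,\gamma_2)=(\eta,\eta/U')$.
- For the choice $(J,I,2M)$, replace $L$ by $L'=2M/\eta^2$, and take $(\gamma_1,\gamma_2)=(\eta L',\eta)$.

Let $t$ lie in the new interval. In the first case, $g_1-tg_2$ changes only on $I$ and $h_2+th_1$ only on $J$, each by norm at most $2\eta$. In the second case, they change only on $J$ and $I$, respectively, each by norm at most $2\eta t$. Since $2k\eta\le n^{-3}$, the accumulated changes satisfy (10) for every $t$ in the final interval.

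Each round replaces $U/L$ by $(\eta^2/2)\sqrt{U/L}$. The final ratio is therefore at least $(\eta^4/4)\,n^{17}=n/4\ge10$.

In the final state, the vectors $g_1-tg_2$ and $h_2+th_1$ are orthogonal. For each $t$ in the final interval, we can thus choose an $m$-dimensional subspace $W_t$ with

$$X+\mathbb R(g_1-tg_2)\subseteq W_t\subseteq\big(Y+\mathbb R(h_2+th_1)\big)^\perp.$$

Each $W_t$ is a $t$-instance, and the algorithm produces the same output on all of them.

On the feasible region, $\langle y_0,x\rangle=m$. The objective is therefore $\langle\mathbf 1,x\rangle=m+(m+1)x_0$, and by Lemma 6.2 its minimum is $m$. An acceptable output for $W_t$ has $x_0\le t$, and hence $\|x_I\|_1\le2m$. It also satisfies $\langle u_t+f,x\rangle=t$, that is,

$$\|x_J\|_1/m=t+(1-t)x_0-\langle f,x\rangle.$$

By (10), $|\langle f,x\rangle|\le n^{-3}(2mt+\|x_J\|_1)$. Hence $\|x_J\|_1/m\in[t/2,3t]$.

These ranges are disjoint for $t=L$ and $t=10L$. The algorithm therefore fails on one of these two instances, and Lemma 6.2 bounds its straight line complexity. □
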